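# The cost of estimating the external entropy of Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double Monte Carlo estimator of Chauveau and Vandekerkhove uses $N^2$ evaluations of a transition density to estimate the external entropy between two Markov chains at the rate $N^{-1/2}$. It assumes a moment of order $2+\gamma$ for the normalized kernel, for some $\gamma>0$, and a moment of order 2 for the log-density. We show that the exponent in $N^2$ cannot be lowered under these hypotheses, among algorithms that simulate both chains and evaluate the kernel of the first as a black box. If the two moments have orders $\alpha,\beta>1$ and are bounded, the worst-case cost of accuracy $\varepsilon$ has exact order $\varepsilon^{-\max(2,\alpha'\beta')}$, where $\alpha',\beta'$ are the conjugate exponents. For bounded kernels and $\alpha=\beta=2$, the cost is of order $\varepsilon^{-4}$ without adaptivity and $\varepsilon^{-2}$ with it. For $\alpha\ge2$ and $\beta=2$, we also obtain the same exponent in a running-time lower bound for high-dimensional Gaussian autoregressions, conditionally on the Orthogonal Vectors hypothesis.

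**keywords:** External entropy, Markov chains, nested Monte Carlo, lower bounds, adaptivity.
**AMS subject classification:** 65C05, 62B10, 60J05, 65Y20.

## 1 Introduction

Consider two Markov chains $(X^t)$ and $(Y^t)$ on a state space $E$, and fix a time $t$. Write $\mu$ for the law of $X^t$, and $q$ for the transition density of the first chain at that time, relative to a reference measure $\nu$. Then $X^{t+1}$ has density

$$p(y)=\int_E q(x,y)\,\mu(dx). \tag{1}$$

Let $\mu_1$ be the law of $Y^{t+1}$, with density $p_1$ when there is one. Throughout, $X\sim\mu$ and $Y\sim\mu_1$ are independent. The *external entropy* is $\mathcal H=\mathbb E[\log p(Y)]$. Chauveau and Vandekerkhove (2004) estimate it from $N$ copies of each chain by

$$\frac1N\sum_{\ell=1}^N\log\Big(\frac1N\sum_{k=1}^N q(X_k,Y_\ell)\Big). \tag{2}$$

Their method does not use the kernel of the second chain. Setting $r(x,y)=q(x,y)/p(y)$, they prove a central limit theorem at the rate $\sqrt N$ when, for some $\gamma>0$,

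$$\mathbb E[r(X,Y)^{2+\gamma}]<\infty,\qquad \mathbb E[(\log p(Y))^2]<\infty. \tag{3}$$

Formula (2) spends $N^2$ kernel evaluations for an error of order $N^{-1/2}$. Multilevel methods bring many nested expectations down to linear cost, so one might expect a large saving here. We show that under (3) the optimal cost is

$$N^{1+1/(1+\gamma)}.$$

In particular, there is no $\delta>0$ for which their theorem can be reproduced, for all $\gamma>0$, at cost $O(N^{2-\delta})$.

The obstruction is as follows. Conditions (3) allow $\log p(Y)$ to be about $\sqrt N$ with probability $1/N$, which moves $\mathcal H$ by about $N^{-1/2}$. They also allow each such value to be caused by a set of states $x$ of probability $N^{-1/(1+\gamma)}$. An algorithm must find one of these exceptional pairs $(x,y)$, and the chains can be built so that simulation gives no hint of their location.

### 1.1 Counting the calls

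A *model* is a triple $(\mu,q,\mu_1)$. An algorithm knows $(E,\nu)$, may be randomized, and learns about the model through *calls*. A call is either a draw from $\mu$, from $\mu_1$, or from $q(x,\cdot)\,d\nu$ at a chosen $x$, or an evaluation of $q$ at a chosen pair. Other computations are free. The algorithm is *non-adaptive* if its choice of calls does not depend on the kernel values it has seen, although it may depend on the simulated states. It is *$\varepsilon$-accurate* on a class if its output satisfies $\mathbb P(|\hat{\mathcal H}-\mathcal H|>\varepsilon)\le1/4$ for each model of the class.

We abbreviate $r=r(X,Y)$ and $p=p(Y)$. For $\alpha,\beta,M>1$, let $\mathcal C(\alpha,\beta,M)$ be the class of models with

$$\|r\|_\alpha\le M,\qquad\|\log p\|_\beta\le M,$$

and put $\alpha'=\alpha/(\alpha-1)$, $\beta'=\beta/(\beta-1)$. A class has *cost of order* $\varepsilon^{-a}$ if, for small $\varepsilon$, two statements hold:

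- On every state space, some $\varepsilon$-accurate algorithm makes at most $C\varepsilon^{-a}$ calls.
- On the unit square with Lebesgue measure, no algorithm limited to $c\varepsilon^{-a}$ calls is $\varepsilon$-accurate.

Here $c,C>0$ depend only on the parameters of the class.

Nested Monte Carlo in general is studied by Rainforth et al. (2018). The closest upper bounds are those of Goda, Hironaka and Iwamoto (2020) for the expected information gain, and of Ishikawa and Goda (2021) for the average log-evidence, which is an external entropy. Their multilevel estimators cost $O(\varepsilon^{-2})$ when $r\in L^\alpha$, $\log r\in L^\beta$ and $(\alpha-2)(\beta-2)>4$. For the external entropy, we find that the exact condition is $(\alpha-2)(\beta-2)\ge2$. Other unbiased estimators of log-likelihoods are due to Luo et al. (2020) and, for discrete observations, to van Opheusden, Acerbi and Ma (2020).

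We know of no earlier lower bound for the external entropy beyond the usual $\varepsilon^{-2}$. Hiding one entry of an array is a standard device. Heinrich (2024) uses it, together with direct sums, for means in mixed-norm spaces, where he also finds a polynomial gain from adaptivity. Nguyen (2027) finds iterated-logarithmic gains for nested expectations with bounded payoffs.

Section 2 determines the cost of $\mathcal C(\alpha,\beta,M)$, and then gives a lower bound for a fixed pair of chains as $N\to\infty$. Section 3 constructs an adaptive estimator, which has linear cost under (3) if the kernel is bounded. It also does so if the second kernel can be evaluated and satisfies the same conditions. Section 4 treats Gaussian kernels. Our lower bounds concern the external entropy, and not the entropy of a single chain.

## 2 The exact order of the cost

**Theorem 1** *For all $\alpha,\beta,M>1$, the class $\mathcal C(\alpha,\beta,M)$ has cost of order*

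$$\varepsilon^{-\max(2,\ \alpha'\beta')}.$$

*If $\alpha'\beta'>2$, this order is attained by a non-adaptive algorithm.*

*Proof.* Steps 1 to 3 give the lower bound, and Steps 4 and 5 the upper bound.

**Step 1: a family of chains.** Let $E=[0,1)^2$, and let $\mu=\nu$ be Lebesgue measure. Divide $E$ into $m$ equal vertical columns, and write $i(x)$ for the column of $x$. Take a horizontal strip $I$ of area $w$. Cut it horizontally into $L$ equal *blocks*, each block into $J$ equal *cells*, and each cell into $K$ equal *slices*. A point $y\in I$ then has a block index $\ell(y)$, a cell index $j(y)$, and a slice index $k(y)\in\mathbb Z/K\mathbb Z$. Each block $\ell$ carries a *mark* $(i_\ell,j_\ell,k_\ell)$, which designates a column, a cell and a slice.

Choose nonnegative functions $g_0,g_1,h$ on $\mathbb Z/K\mathbb Z$, each with average 1, and a bit $\omega\in\{0,1\}$. For $y$ in the marked cell of block $\ell$, set

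$$q(x,y)=\begin{cases}g_\omega(k(y)-k_\ell)&\text{if } i(x)=i_\ell,\\ g_0(k(y)-k_\ell)&\text{otherwise,}\end{cases}\qquad p_1(y)=h(k(y)-k_\ell). \tag{4}$$

For all other $y\in I$, set $q(x,y)=p_1(y)=1$. Each cell thus keeps its Lebesgue mass under $q(x,\cdot)$ and under $p_1$. For $y\notin I$ we also take $q=p_1=1$. Step 2 allows any other fixed *background* on $E\setminus I$ that makes $q(x,\cdot)$ and $p_1$ probability densities.

The kernel depends only on the abscissa of $x$ and the ordinate of $y$. The homogeneous chain with kernel $q$ and initial law $\mu$ therefore has a uniform abscissa at all times, and has density $p$ at all times $t\ge1$. For the second chain we take an i.i.d. sequence with density $p_1$. The moments in (3) are then the same at all times.

**Step 2: the bit is hard to find.** Draw the marks independently and uniformly. Let $P_\omega$ be the resulting law of the output of an algorithm making at most $n$ calls. We claim that, *if $g_0\equiv1$ or the algorithm is non-adaptive*, then

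$$\|P_0-P_1\|_{TV}\le\frac n{mJ}+\frac{n^2}L. \tag{5}$$

An evaluation at $(x,y)$, or a simulated transition from $x$ to $y$, is a *hit* if $y\in I$ and $(i(x),j(y))=(i_\ell,j_\ell)$ for $\ell=\ell(y)$. For fixed marks, the two models differ only at such pairs. The two runs can thus be coupled so that they coincide unless the run with $\omega=0$ has a hit. It suffices to bound the probability of that event.

Let $\omega=0$. The kernel values observed for $y\in I$ are either all equal to 1 or not used in choosing calls. Hence the calls are determined by the internal randomness and the previous draws.

Condition on all the pairs $(i_\ell,j_\ell)$. Whatever the past, a draw falls in any given block with probability $w/L$. If block $\ell$ contains no previous draw, the likelihood of the previous draws does not involve $k_\ell$, so $k_\ell$ is still uniform given these draws. Averaging (4) over $k_\ell$ shows that the first draw to fall in a block is uniform in that block.

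Consequently, until two draws share a block, the sequence of calls and draws can be coupled with the sequence obtained when $q=p_1=1$ for all $y\in I$. The latter sequence is independent of the marks. Each of its calls is a hit with probability at most $1/(mJ)$, and two of its draws share a block with probability at most $n^2/L$. This proves (5).

**Step 3: choice of the parameters.** For a large integer $J$, take

$$m=\lfloor J^{1/(\alpha-1)}\rfloor,\qquad b=\lfloor J^{1/\beta}\rfloor,\qquad K=1+2m(2^b-1),$$

$$g_0\equiv1,\qquad g_1=\tfrac12+\tfrac K2\mathbf 1_{\{0\}},\qquad h=K\mathbf 1_{\{0\}}.$$

Note that $q\ge1/2$. If $\omega=0$, then $q=p=r=1$. If $\omega=1$, the same holds almost surely unless $Y$ lies in a marked slice, which has probability $w/J$. On the marked slices,

$$p=1+\frac{K-1}{2m}=2^b,\qquad 2^{-b}\le r\le m,\qquad p_1=K\le 2m2^b.$$

Since $\mathbb E[r\mid Y]=1$, we have there $\mathbb E[r^\alpha\mid Y]\le m^{\alpha-1}\le J$. For large $J$ and both values of $\omega$, it follows that

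$$\mathbb E[r^\alpha;\,Y\in I]\le2w,\qquad \mathbb E[|\log F|^\beta;\,Y\in I]\le w\quad\text{for }F=p,\ r,\ p_1(Y). \tag{6}$$

The two values of $\mathcal H$ do not depend on the marks. Their difference $\Delta$ and the product $mJ$ satisfy

$$\Delta=\frac{wb\log2}J\ge\frac w3J^{-1/\beta'},\qquad mJ\ge\frac12J^{\alpha'}. \tag{7}$$

Take $w=\min(M-1,1)$. By (6), $\mathbb E r^\alpha\le1+w$, and all these models belong to $\mathcal C(\alpha,\beta,M)$. With $J=\lfloor(w/(7\varepsilon))^{\beta'}\rfloor$ we have $\Delta>2\varepsilon$, so an $\varepsilon$-accurate algorithm has $\|P_0-P_1\|_{TV}\ge1/2$. As $L$ is arbitrary, (5) and (7) give

$$n\ge J^{\alpha'}/4\ge c\,\varepsilon^{-\alpha'\beta'}.$$

For the bound $c\varepsilon^{-2}$, let $q(x,y)$ be $3/2$ for $y$ in the upper half of the square and $1/2$ in the lower half. Let $\mu_1$ be uniform on each half, giving the upper one mass either $1/2$ or $1/2+2\varepsilon$. Both models lie in the class, and their external entropies differ by $2\varepsilon\log3>2\varepsilon$. Each call contributes at most $16\varepsilon^2$ to the Kullback information between the two experiments. Pinsker's inequality then gives $n\ge1/(32\varepsilon^2)$.

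**Step 4: a Poisson representation.** We now work on an arbitrary state space. We use the Poisson form of the Gumbel maximum identity, found in Maddison, Tarlow and Minka (2014) and Li and El Gamal (2018). The use of Gumbel maxima for log-normalizing constants appears in Hazan and Jaakkola (2012).

Draw independently $Y\sim\mu_1$, a unit-rate Poisson process $T_1<T_2<\cdots$, and i.i.d. states $X_i\sim\mu$. Put $W_i=q(X_i,Y)$ and

$$G_u=\max_{T_i\le u}\log\frac{W_i}{T_i},\qquad G=\sup_uG_u,$$

with $\max\emptyset=-\infty$. Computing this process up to time $u$ takes $1+2u$ calls on average.

Let $r_i=W_i/p$. Given $Y$, the mapping theorem (Kingman, 1993) shows that the points $(T_i/r_i,r_i)$ with $r_i>0$ form a Poisson process of intensity $du\otimes z\,\mathbb P(r\in dz\mid Y)$. The second factor is a probability measure. Let $(\xi,r^*)$ be the point with the smallest first coordinate. Then $\xi$ is standard exponential and independent of $(Y,r^*)$, and $\mathbb E\varphi(Y,r^*)=\mathbb E[r\varphi(Y,r)]$ for all $\varphi\ge0$. The supremum $G$ is attained at a finite time $T$, and

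$$G=\log p-\log\xi,\qquad T=r^*\xi. \tag{8}$$

Writing $s=\alpha-1$ and $\kappa$ for Euler's constant, we obtain

$$\mathbb EG=\mathcal H+\kappa,\qquad\mathbb ET^s=\Gamma(\alpha)\,\mathbb Er^\alpha,\qquad\|G\|_\beta\le\|\log p\|_\beta+\|\log\xi\|_\beta. \tag{9}$$

**Step 5: the upper bound.** Set

$$\lambda=2-\beta+\beta/s=(\beta-1)(\alpha'\beta'-2).$$

Suppose first that $\lambda>0$. We apply the multilevel method of Heinrich (1998) and Giles (2008) to truncations of $G_u$. For $k\ge0$ let $u_k=2^{k\beta/s}$, and let $F_k$ be the projection of $G_{u_k}$ onto $[-2^k,2^k]$. Put $F_{-1}=0$.

We have $F_k=G$ outside the event $B_k=\{T>u_k\}\cup\{|G|>2^k\}$. These events decrease with $k$, and $\mathbb P(B_k)\le C2^{-k\beta}$ by (9). Therefore

$$\mathbb E|F_k-G|\le2^k\mathbb P(B_k)+\|G\|_\beta\,\mathbb P(B_k)^{1/\beta'}\le C2^{-k(\beta-1)},$$

$$\mathbb E(F_k-F_{k-1})^2\le C2^{k(2-\beta)}.$$

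Let $\Lambda$ be the least integer with $2^{-\Lambda(\beta-1)}\le\varepsilon$. For each $0\le k\le\Lambda$, average

$$N_k=\big\lceil\varepsilon^{-2}\,2^{k(2-\beta)}\,2^{(\Lambda-k)\lambda/2}\big\rceil$$

copies of $F_k-F_{k-1}$, all independent. Add these averages and subtract $\kappa$. This algorithm is non-adaptive. Its bias is at most $C\varepsilon$, and its variance is at most $C\varepsilon^2\sum_k2^{-(\Lambda-k)\lambda/2}\le C\varepsilon^2$. Its expected number of calls is

$$\sum_{k\le\Lambda}N_k(1+2u_k)\le C\varepsilon^{-2}2^{\Lambda\lambda}+Cu_\Lambda\le C\varepsilon^{-\alpha'\beta'}.$$

Suppose next that $\lambda\le0$, that is, $1/s+2/\beta\le1$. Then $\beta>2$, and Hölder's inequality gives

$$\mathbb E[r^2(1+\log^+p)^2]=\mathbb E[r^*(1+\log^+p)^2]\le\|r^*\|_s\,\|1+\log^+p\|_\beta^2\le C.$$

Theorem 3 below, whose proof uses only Step 4, provides an unbiased estimator with bounded variance and bounded expected cost. We average $\lceil\varepsilon^{-2}\rceil$ copies of it.

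In both cases, replace $\varepsilon$ by a small multiple of itself, so that Chebyshev's inequality bounds the error probability by $1/8$. Abort the run at eight times the bound on its expected cost. The resulting algorithm is $\varepsilon$-accurate. □

The hard models above change with $\varepsilon$, whereas a central limit theorem concerns a fixed model. The next result shows that fixing the model does not improve the exponent.

**Theorem 2** *Let $\gamma\ge0$ and $a=1+1/(1+\gamma)$.*

*(i) There are estimators $\hat{\mathcal H}_N$, making at most $4N^a$ calls, such that for every model satisfying (3),*

$$\sqrt N(\hat{\mathcal H}_N-\mathcal H)\xrightarrow{d}\mathcal N\big(0,\ \mathrm{var}(\log p)+\pi^2/6\big).$$

*(ii) Let $\hat{\mathcal H}_N$ be any estimators on the unit square making at most $n_N=o(N^a)$ calls. Then there is a single model, with*

$$q\ge\tfrac12,\qquad\mathbb Er^{2+\gamma}\le2,\qquad\mathbb E(\log p)^2\le1,\qquad\mathbb E(\log p_1(Y))^2\le1,$$

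*for which the sequence $\sqrt N(\hat{\mathcal H}_N-\mathcal H)$ is not tight.*

*Proof.* Put $\alpha=2+\gamma$, $s=1+\gamma$ and $\beta=2$, so that $a=\alpha'$.

(i) Average $N$ independent copies of $G_u-\kappa$ with $u=N^{1/s}$. The probability that $G_u\ne G$ in some copy is at most $N\,\mathbb P(T^s>N)$, which tends to zero because $\mathbb ET^s<\infty$. The limit law follows from (8) and the usual central limit theorem. The number of calls is $N$ plus twice a Poisson variable of mean $N^a$, so aborting at $4N^a$ calls does not affect the limit.

(ii) Divide the square into horizontal strips $I_v$ of areas $w_v=2^{-v}$, $v\ge1$. Choose increasing integers $N_v$ so large that

$$J_v=\big\lfloor N_vw_v^2/(7v)^2\big\rfloor$$

is large enough for (6), and that $n_{N_v}\le J_v^{a}/8$. This is possible since $n_N=o(N^a)$. Choose $L_v>4n_{N_v}^2$.

Carry out the construction of Step 3 in every strip, with independent fair bits $\omega_v$ and independent uniform marks. Summing (6) over $v$ shows that every resulting model $\theta$ satisfies the stated bounds. Its external entropy is $\sum_v\omega_v\Delta_v$, and (7) gives $\Delta_v>2v/\sqrt{N_v}$.

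Fix $v$ and condition on the bits and marks of the other strips, which then form a fixed background. By (5) and (7), the two laws of $\hat{\mathcal H}_{N_v}$ corresponding to $\omega_v=0,1$ are within $1/2$ in total variation. Hence

$$e_v(\theta)=\mathbb P_\theta\big(\sqrt{N_v}\,|\hat{\mathcal H}_{N_v}-\mathcal H|>v\big)$$

has mean at least $1/4$ over $\theta$. By the reverse Fatou lemma, so does $\limsup_ve_v(\theta)$. Thus $\limsup_ve_v(\theta)\ge1/4$ on a set of models of positive probability, and tightness fails for each of them. □

**Remark 1.** Almost surely some $\omega_v$ equals 1, so in (ii) we may take $r$ and $\log p$ non-constant. By Step 1, the model comes from homogeneous chains satisfying (3) at all times. The conclusion also holds at any prescribed time $t\ge1$, since a draw of $X^t$ can be produced by two calls to the model at time 0.

**Remark 2.** The upper bounds, including Theorem 3, use only that the weights $W_i$ are nonnegative and conditionally i.i.d. with mean $p$. Suppose $U>0$ is drawn together with $Y$, independently of the $X_i$. We may then use the weights $W_i/U$. This replaces $p$ by $p/U$ and leaves $r$ unchanged.

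This gives the exact threshold under hypotheses of the type used by Ishikawa and Goda (2021).

**Corollary 1** *Let $\alpha,M>1$ and $\beta\ge2$. The class of models with $\|r\|_\alpha\le M$, $\|\log r\|_\beta\le M$ and $\|\log p\|_2\le M$ has cost of order $\varepsilon^{-\max(2,\alpha'\beta')}$. This order is $\varepsilon^{-2}$ if and only if $(\alpha-2)(\beta-2)\ge2$.*

*Proof.* By (6), the class contains the models of Step 3. For the upper bound, use Remark 2 with $U=q(X',Y)$, where $X'$ is a further draw from $\mu$. Then $\log(p/U)=-\log r(X',Y)$, so Theorem 1 applies to $\mathbb E\log(p/U)$. The remaining term $\mathbb E\log U$ is an ordinary mean, with $\|\log U\|_2\le2M$. Finally, $\alpha'\beta'\le2$ is equivalent to $(\alpha-2)(\beta-2)\ge2$. □

## 3 Recovering a linear cost by adaptivity

In Step 3, large values of $r$ and of $\log p$ occur together. A joint moment condition rules this out and makes a linear cost possible.

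**Theorem 3** *There is an adaptive estimator $Z$, with no tuning parameter, such that whenever*

$$V=\mathbb E[r^2(1+\log^+p)^2]+\mathbb E(\log p)^2<\infty,$$

*we have $\mathbb EZ=\mathcal H$, and both $\mathbb EZ^2$ and the expected number of calls are at most $CV$. Here $C$ is an absolute constant.*

*Proof.* Use the process $G_u$ of Step 4, and let $(\mathcal F_u)$ be generated by $Y$ and the points $(T_i,X_i)$ with $T_i\le u$. Define the stopping time

$$S=\min\{k\in\{1,2,\dots\}:\ G_k\ge-\sqrt k\}.$$

Then $S\le1+T+G^2$ and $-\sqrt S\le G_S\le G$. By (8), and since $V\ge1$,

$$\mathbb ES+\mathbb EG_S^2+\mathbb E(G-G_S)^2\le CV. \tag{10}$$

For $u>S$ and $z\ge0$, put

$$f_u(z)=\big(\log(z/u)-G_{u-}\big)^+,\qquad D(z)=\int_S^\infty f_u(z)\,du.$$

Thus $f_{T_i}(W_i)$ is the jump of $G_u$ at a time $T_i>S$. Take fresh states $X_j'\sim\mu$, set $W_j'=q(X_j',Y)$, and define

$$Z=G_S+\frac1S\sum_{j=1}^SD(W'_j)-\kappa. \tag{11}$$

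We use the compensation formula for marked Poisson processes (Brémaud, 1981, Chapter VIII). For every nonnegative predictable field $\Phi_u(z)$, it states that

$$\mathbb E\sum_{T_i>S}\Phi_{T_i}(W_i)=\mathbb E\int_S^\infty\Phi_u(W_1')\,du. \tag{12}$$

**Mean.** Let $a_u=\int f_u(q(x,Y))\,\mu(dx)$, $A_u=\int_S^ua_v\,dv$ and $A=A_\infty$. Given $\mathcal F_\infty$, the variables $D(W_j')$ are i.i.d. with mean $A$. Formula (12) with $\Phi=f$ gives $\mathbb EA=\mathbb E(G-G_S)$. Hence $\mathbb EZ=\mathbb EG-\kappa=\mathcal H$.

**Second moment.** The average in (11) has second moment at most $\mathbb EA^2+\mathbb E[D(W_1')^2/S]$. For $R>0$, formula (12) gives

$$\mathbb E(A\wedge R)^2\le2\,\mathbb E\int_S^\infty(A_u\wedge R)\,a_u\,du\le2\,\mathbb E[(A\wedge R)(G-G_S)].$$

Applying the Cauchy–Schwarz inequality and letting $R\to\infty$, we get $\mathbb EA^2\le4\,\mathbb E(G-G_S)^2\le CV$.

If $f_u(z)>0$, then $\log(z/v)>G_S$ for all $0<v<u$. Therefore

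$$\int_S^uf_v(z)\,dv\le\int_0^u\big(\log(z/v)-G_S\big)\,dv=u\big(1+\log(z/u)-G_S\big),$$

and so

$$D(z)^2\le2\int_S^\infty f_u(z)\,u\,\big(1+\log(z/u)-G_S\big)^+du.$$

Divide by $S$ and apply (12). At each jump time of $G_u$ we have $T_i\le T$ and $\log(W_i/T_i)\le G$, and the jumps after $S$ add up to $G-G_S$. This yields

$$\mathbb E\frac{D(W_1')^2}S\le2\,\mathbb E\frac{T(1+G-G_S)^2}S\le2\,\mathbb E[T(2+G^+)^2].$$

The last step uses $G_S\ge-\sqrt S$ and $S\ge1$. By (8), the right-hand side is at most

$$2\,\mathbb E[\xi(2+|\log\xi|)^2]\ \mathbb E[r^*(1+\log^+p)^2]\le CV.$$

Together with (10), this proves $\mathbb EZ^2\le CV$.

**Cost.** Let $\tau$ be the first integer $k\ge S$ with $\max_{j\le S}W_j'\le ke^{G_k}$. All the integrands in (11) vanish after time $\tau$. Since $G_u$ is piecewise constant, $Z$ is an explicit function of the $W_j'$ and of the points up to $\tau$. By Wald's identity, the expected number of calls is $1+2\mathbb ES+2\mathbb E\tau$.

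If $k\ge T$, then $e^{G_k}=p/\xi$. Hence

$$\mathbb P(\tau>k)\le\mathbb P(S>k)+\mathbb P(T>k)+k\,\mathbb P\big(\xi\,r(X_1',Y)>k\big).$$

The variables $\xi$ and $r(X_1',Y)$ are independent. Summing over $k\ge0$ gives $\mathbb E\tau\le\mathbb ES+1+\mathbb ET+2\,\mathbb Er^2\le CV$. □

For bounded kernels this removes the obstruction of Section 2, but only for adaptive algorithms.

**Corollary 2** *Let $\alpha,\beta\ge2$ with $\alpha'\beta'>2$, and let $M>1$. The models of $\mathcal C(\alpha,\beta,M)$ with $q\le2$ have cost of order $\varepsilon^{-2}$. If only non-adaptive algorithms are allowed, their cost is of order $\varepsilon^{-\alpha'\beta'}$, which is $\varepsilon^{-4}$ when $\alpha=\beta=2$.*

*Proof.* Here $p\le2$, so $V$ is bounded. The two upper bounds follow from Theorems 3 and 1. The last example of Step 3 has $q\le3/2$ and gives the adaptive lower bound.

For the non-adaptive lower bound, use (4) with $m$ and $w$ as in Step 3, and with

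$$b=J^{1/\beta},\qquad K=2,\qquad g_0=(e^{-b},\,2-e^{-b}),\qquad g_1\equiv h\equiv1.$$

Then $q\le2$. The marked cells have probability $w/J$, and on them $|\log p|\le b$ and $r\le m$. So these models belong to the class.

On one half of each marked cell, $p=e^{-b}$ if $\omega=0$ and $p\ge1/m$ if $\omega=1$. On the other half, $1\le p\le2$ in both cases. For large $J$, the two external entropies therefore differ by at least

$$\frac w{2J}\big(b-\log(2m)\big)\ge\frac w3J^{-1/\beta'}.$$

Inequality (5) applies because the algorithm is non-adaptive, and we conclude as in Step 3. □

### 3.1 When both kernels can be evaluated

The stability diagnostic of Chauveau and Vandekerkhove monitors the Kullback information $\mathcal K(p_1,p)=\mathbb E\log p_1(Y)-\mathcal H$. In that application the transition density $q_1$ of the second chain is available.

**Corollary 3** *Suppose that one can also draw pairs $(Y^t,Y^{t+1})$ and evaluate $q_1$. Assume that (3) holds, for some $\gamma>0$, both for $(\mu,q,\mu_1)$ and for $(\mathrm{law}(Y^t),q_1,\mu_1)$. Then $\mathcal H$ and $\mathcal K(p_1,p)$ have unbiased estimators with finite variance and finite expected cost.*

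*Proof.* Take $Y=Y^{t+1}$ and $U=q_1(Y^t,Y^{t+1})$. Let $r_1$ be the normalized kernel of the second chain, evaluated at independent arguments. Then

$$\mathbb E\big(\log(U/p_1(Y))\big)^2=\mathbb E[r_1(\log r_1)^2]<\infty.$$

Thus $\log U$ and $\log(p/U)$ are square integrable. Moreover,

$$\mathbb E[p(Y)/U\mid Y^t]=\int_{\{q_1(Y^t,\cdot)>0\}}p\,d\nu\le1,$$

so $\log^+(p/U)$ has moments of all orders. Since $r\in L^{2+\gamma}$, Hölder's inequality shows that $V<\infty$ for the weights $W_i/U$. By Theorem 3 and Remark 2, $Z+\log U$ is the required estimator of $\mathcal H$. The same argument for the second model estimates $\mathbb E\log p_1(Y)$. □

For $\gamma>0$, the models in Theorem 2(ii) satisfy these moment conditions, with $r_1=1$. On those models, being unable to evaluate the second kernel is what raises the cost from $N$ to $N^{1+1/(1+\gamma)}$.

## 4 A Gaussian autoregressive example

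An explicit formula for the kernel might be more useful than a black box. We show that, conditionally on a standard hypothesis, the exponent persists for a Gaussian AR(1) step in high dimension. Take

$$q(x,y)=\exp\Big(c_0-\frac{|y-x/2|^2}{2\sigma^2}\Big),\qquad x,y\in\mathbb R^d, \tag{13}$$

where the constant $c_0$ fixes $\nu$ as a multiple of Lebesgue measure.

The randomized *Orthogonal Vectors hypothesis* concerns two lists of $N$ vectors in $\{0,1\}^{d}$. It states that for no $\delta>0$ can a randomized algorithm decide, in time $N^{2-\delta}\mathrm{poly}(d)$, whether some vector of one list is orthogonal to some vector of the other. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005). Backurs, Indyk and Schmidt (2017) derive hardness of Gaussian kernel computations in this way. Our reduction is of the same kind, arranged so that the moments in (3) stay bounded.

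**Theorem 4** *Assume the randomized Orthogonal Vectors hypothesis, and fix $\gamma\ge0$ and $\delta>0$. Consider inputs consisting of $\varepsilon$, $c_0$, $\sigma^2$, and two lists of at most $\varepsilon^{-2}$ points of $\{-1,0,1,2\}^d$. Let $\mu,\mu_1$ be uniform on these lists, and let $q$ be given by (13). No randomized algorithm with running time*

$$\varepsilon^{-2-2/(1+\gamma)+\delta}\,\mathrm{poly}(d)$$

*is $\varepsilon$-accurate on all such inputs whose model lies in $\mathcal C(2+\gamma,2,2)$.*

*Proof.* Suppose there is such an algorithm. We may assume $\delta<1/(1+\gamma)$. Put $\alpha=2+\gamma$, and take an Orthogonal Vectors instance with lists of large length $N$ in dimension $d_0$. We may assume that no vector is zero.

Cover the first list by $\lceil N/m\rceil$ groups of size $m=\lfloor N^{1/(\alpha-1)}\rfloor$, and fix one group. Call an entry of the second list *matched* if it is orthogonal to a member of that group. Suppose first that at most one entry is matched.

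Let $d_1=2d_0+1$. For $z,z'\in\{0,1\}^{d_1}$, define the points

$$x(z)=2(z,\mathbf 1-z,\mathbf 0),\qquad y(z')=(-z',\mathbf 0,\mathbf 1-z').$$

Then $|y(z')-x(z)/2|^2=2d_1+2\langle z,z'\rangle$. With $B=\lceil\sqrt N\rceil$, $\sigma^2=1/B$ and $c_0=B(d_1+1)$, this gives

$$q(x(z),y(z'))=e^{B(1-\langle z,z'\rangle)}.$$

Let $\mu$ be uniform on the $m$ points $x((u,u,0))$, with $u$ in the group, together with $m$ copies of $x((\mathbf 0,\mathbf 0,1))$. Let $\mu_1$ be uniform on the points $y((v,v,1))$, with $v$ in the second list. The kernel is $e^{B(1-2\langle u,v\rangle)}$ at the first $m$ states, and 1 at the other $m$.

At an unmatched entry, $1/2\le p\le(1+e^{-B})/2$ and $r\le2$. At a matched entry, $e^B/(2m)\le p\le e^B$ and $r\le2m$. Hence, for large $N$,

$$\mathbb Er^\alpha\le2^{\alpha-1}+\frac{(2m)^{\alpha-1}}N\le2^\alpha,\qquad\mathbb E(\log p)^2\le1+\frac{B^2}N\le4,$$

and the model is in $\mathcal C(\alpha,2,2)$. The quantity $\mathcal H+\log2$ is at most $e^{-B}$ if no entry is matched, and at least $(B-\log m)/N$ if one is. Accuracy $\varepsilon=1/(4B)$ separates these cases, and both lists have length at most $\varepsilon^{-2}$.

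We remove the restriction on matched entries by the usual random subsampling. For each $0\le i\le\lceil\log_2N\rceil$, keep each entry of the second list with probability $2^{-i}$, and replace the others by the all-ones vector, which is unmatched. If no entry was matched, none is matched afterwards. If some entry was matched, then for a suitable $i$ exactly one matched entry survives, with probability bounded below by an absolute constant.

Repeat the subsampling $O(\log N)$ times. Decide each instance by a majority of $O(\log N)$ runs, each stopped at the time bound, and answer yes if any instance is accepted. Over all groups, this solves Orthogonal Vectors with bounded error in time

$$\frac Nm\,N^{1+1/(1+\gamma)-\delta/2}\,\mathrm{poly}(d_0,\log N)=N^{2-\delta/2}\,\mathrm{poly}(d_0,\log N),$$

contrary to the hypothesis. □

## References

[1] Backurs, A., Indyk, P. and Schmidt, L., On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks, *Advances in Neural Information Processing Systems*, **30**, 2017.

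[2] Brémaud, P., *Point Processes and Queues: Martingale Dynamics*, Springer, 1981.

[3] Chauveau, D. and Vandekerkhove, P., A Monte Carlo estimation of the entropy for Markov chains, preprint, Université de Marne-la-Vallée, 2004.

[4] Giles, M. B., Multilevel Monte Carlo path simulation, *Operations Research*, **56**, 607–617, 2008.

[5] Goda, T., Hironaka, T. and Iwamoto, T., Multilevel Monte Carlo estimation of expected information gains, *Stochastic Analysis and Applications*, **38**, 581–600, 2020.

[6] Hazan, T. and Jaakkola, T., On the partition function and random maximum a-posteriori perturbations, *International Conference on Machine Learning*, 2012.

[7] Heinrich, S., Monte Carlo complexity of global solution of integral equations, *Journal of Complexity*, **14**, 151–175, 1998.

[8] Heinrich, S., Randomized complexity of mean computation and the adaption problem, arXiv:2401.14100, 2024.

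[9] Ishikawa, K. and Goda, T., Efficient debiased evidence estimation by multilevel Monte Carlo sampling, *Uncertainty in Artificial Intelligence*, 2021.

[10] Kingman, J. F. C., *Poisson Processes*, Oxford University Press, 1993.

[11] Li, C. T. and El Gamal, A., Strong functional representation lemma and applications to coding theorems, *IEEE Trans. Inform. Theory*, **64**, 6967–6978, 2018.

[12] Luo, Y., Beatson, A., Norouzi, M., Zhu, J., Duvenaud, D., Adams, R. P. and Chen, R. T. Q., SUMO: unbiased estimation of log marginal probability for latent variable models, arXiv:2004.00353, 2020.

[13] Maddison, C. J., Tarlow, D. and Minka, T., A\* sampling, *Advances in Neural Information Processing Systems*, **27**, 2014.

[14] Nguyen, S. P., Where curvature matters in adaptive estimation of nested expectations, arXiv:2612.50848, 2027.

[15] Rainforth, T., Cornish, R., Yang, H., Warrington, A. and Wood, F., On nesting Monte Carlo estimators, *International Conference on Machine Learning*, 2018.

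[16] van Opheusden, B., Acerbi, L. and Ma, W. J., Unbiased and efficient log-likelihood estimation with inverse binomial sampling, arXiv:2001.03985, 2020.

[17] Williams, R., A new algorithm for optimal 2-constraint satisfaction and its implications, *Theoretical Computer Science*, **348**, 357–365, 2005.
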